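# Separating Hyperplanes of Finite Families of Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hyperplane separates a family of $m\ge2$ nonempty convex sets in $\mathbb R^n$ if it separates some of the sets from all the others. For $m=2$, the union of these hyperplanes was described by Soltan. We extend his description to every $m$, show that the complement of the union has convex components, and bound their number explicitly. The bound is attained if and only if $m\le n+1$ or $n=1$. In particular, for $m\le n+1$ the maximum number of components is exactly $\sum_{i=0}^n\binom{2^{m-1}-1}{i}$. For fixed $n$ and $m\to\infty$, the bound is asymptotically exact. The results hold for ordinary, proper, strict and strong separation.

**Keywords:** Separation, hyperplane, convex, penumbra, arrangement.

**Mathematics Subject Classification:** 52A20, 52C35.

## 1. Introduction

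The classical separation theorems, which originate with Minkowski, tell when two convex sets admit a separating hyperplane (see [6, Section 11] and the survey [10]). Soltan [8] studied the totality of such hyperplanes and determined the region they cover. His answer uses the following variant of Rockafellar's penumbra:
$$F(X,Y)=\{(1-\mu)x+\mu y:\ \mu>1,\ x\in X,\ y\in Y\}.$$

**Proposition 1.1** ([8, Theorems 5.4 and 5.5]). *Let $K_1,K_2\subset\mathbb R^n$ be nonempty convex sets with disjoint relative interiors. The points lying on no hyperplane which properly separates $K_1$ and $K_2$ form the union of the disjoint convex sets $F(\operatorname{rint}K_1,\operatorname{rint}K_2)$ and $F(\operatorname{rint}K_2,\operatorname{rint}K_1)$.*

Further work on penumbras of two sets can be found in [9, 10]. For more than two sets, the closest published result known to us is planar. Beingessner and Smid [1] considered the points through which every line meets one of $m$ given segments, and showed that this set has worst-case complexity $\Theta(m^4)$.

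Here we extend Proposition 1.1 to an arbitrary family $\mathcal K=(K_1,\dots,K_m)$ of nonempty convex sets, which need not be closed, bounded or disjoint. A hyperplane $H$ *separates* $\mathcal K$ if the family can be divided into two nonempty groups lying in opposite closed halfspaces of $H$. Besides this *ordinary* separation, we consider three other types. The separation is *proper* if some $K_i$ is not contained in $H$, *strict* if every $K_i$ misses $H$, and *strong* if every $K_i$ is at positive distance from $H$.

For a fixed type, let $E(\mathcal K)$ be the complement of the union of all hyperplanes separating $\mathcal K$. Let $N(m,n)$ be the largest number of connected components of $E(\mathcal K)$ over all families of $m$ nonempty convex sets in $\mathbb R^n$. Put
$$\Phi_n(s)=\sum_{i=0}^n\binom si,\qquad T=\Phi_n(m-1)-1,\qquad B(m,n)=\Phi_n(T).$$

**Theorem 1.2.** *Let $m\ge2$ and $n\ge1$. For each of the four types of separation, the following are true.*

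1. *The components of $E(\mathcal K)$ are always convex, and $N(m,n)\le B(m,n)$.*

2. *$N(m,n)=B(m,n)$ if and only if $m\le n+1$ or $n=1$. In particular,*
$$N(m,n)=\sum_{i=0}^n\binom{2^{m-1}-1}{i}\qquad\text{whenever } m\le n+1.$$

3. *If $n\ge2$ is fixed and $m\to\infty$, then*
$$N(m,n)=\bigl(1-O(m^{-1/(n^2+1)})\bigr)B(m,n)=(1+o(1))\frac{m^{n^2}}{(n!)^{n+1}}.$$

*The lower bounds in (2) and (3) are realized by pairwise disjoint $n$-dimensional polytopes.*

Thus the two components in Proposition 1.1 begin the sequence $N(2,n)=2$, $N(3,2)=7$, $N(4,3)=64$, $N(5,4)=1941$. We do not determine the exact value of $N(m,n)$ when $n\ge2$ and $m\ge n+2$.

We first describe the components of $E(\mathcal K)$ (Section 3) and construct extremal families (Section 4). We then show that the bound is unattainable in all remaining cases (Section 5), although it is asymptotically exact (Section 6).

## 2. Preliminaries

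We write $o$ for the zero vector, $e_1,e_2,\dots$ for the standard basis, and $[m]=\{1,\dots,m\}$. The symbols conv, aff, cl and rint have their usual meaning. The space of hyperplanes carries its usual topology, in which the hyperplanes meeting a compact set form a compact set. A hyperplane *crosses* a set if the set has points in both of its open halfspaces. This is an open condition on the hyperplane.

The *cells* of a finite set $\mathcal H$ of hyperplanes are the components of the complement of their union. A *vertex* is a point which is the intersection of $n$ members of $\mathcal H$. We use three standard facts (see [2, Chapter 1] and [3, 7]).

**(P1)** Let $f_1,\dots,f_s$ be nonconstant affine functions on $\mathbb R^n$. The hyperplanes $\{f_j=0\}$ have at most $\Phi_n(s)$ cells. Equality holds if and only if they are in *general position*, that is, any $n+1$ or fewer of the functions $1,f_1,\dots,f_s$ are linearly independent.

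**(P2)** A finite set of hyperplanes has at least as many cells as vertices. Indeed, in a generic direction, each vertex is the unique lowest point of the closure of some cell.

**(P3)** For points $p_1,\dots,p_m\in\mathbb R^n$, let $\Omega(p)\subset\{-1,1\}^m$ consist of the vectors $(\operatorname{sign}f(p_i))_{i\in[m]}$, where $f$ is affine and vanishes at no $p_i$. Then $|\Omega(p)|\le2\Phi_n(m-1)$. This is (P1) applied in the $n$-dimensional space of affine functions with $f(p_m)=1$.

Call $\sigma\in\{-1,1\}^m$ *constant* if $\sigma=\pm(1,\dots,1)$. For nonconstant $\sigma$, let $\mathcal A_\sigma$ be the set of affine functions $f$ satisfying the condition for the chosen type:

- *proper:* $\sigma_if\ge0$ on $K_i$ for all $i$, and $f$ does not vanish identically on $K_1\cup\dots\cup K_m$;
- *strict:* $\sigma_if>0$ on $K_i$ for all $i$;
- *strong:* $\inf_{K_i}\sigma_if>0$ for all $i$.

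In each case, $\mathcal A_\sigma$ is convex, contains no constant function, and satisfies $\mathcal A_{-\sigma}=-\mathcal A_\sigma$. The separating hyperplanes are exactly the zero sets of the members of the sets $\mathcal A_\sigma$.

**Remark 2.1.** Ordinary separation reduces to proper separation. Let $L=\operatorname{aff}(K_1\cup\dots\cup K_m)$. If $L=\mathbb R^n$, the two types coincide. Otherwise, every hyperplane containing $L$ separates $\mathcal K$, and there are two cases.

Suppose that some hyperplane $\{f=0\}$ separates properly. For $z\notin L$, choose an affine function $g$ with $g=0$ on $L$ and $g(z)=1$. Then $f-f(z)g$ defines a separating hyperplane through $z$, so $E(\mathcal K)=\varnothing$. If no hyperplane separates properly, the separating hyperplanes are those containing $L$, and $E(\mathcal K)$ is empty or consists of two open halfspaces.

Since $B(m,n)\ge2$, with strict inequality for $m\ge3$, it suffices to prove our upper bounds for the other three types.

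## 3. Components of the complement

Fix proper, strict or strong separation, and choose $p_i\in\operatorname{rint}K_i$. Let $\Omega$ be the set of nonconstant $\sigma\in\Omega(p)$ with $\mathcal A_\sigma\ne\varnothing$. Let $\Omega^+$ contain one vector from each opposite pair in $\Omega$. By (P3),
$$|\Omega^+|\le T.\tag{1}$$

**Lemma 3.1.** *Every separating hyperplane is the zero set of some $f\in\mathcal A_\sigma$ with $\sigma\in\Omega$.*

*Proof.* This is clear for strict and strong separation. In the proper case, let $f\in\mathcal A_\tau$. Since $f$ does not change sign on $K_i$, the equality $f(p_i)=0$ forces $f=0$ on $K_i$. So some $f(p_i)$ is nonzero. Replacing $f,\tau$ by $-f,-\tau$ if necessary, we may assume that it is positive.

Put $\sigma_i=1$ if $f(p_i)>0$, and $\sigma_i=-1$ otherwise. Then $\sigma$ is nonconstant, because $\tau_j=-1$ implies $\sigma_j=-1$. It is the sign vector of $f-\varepsilon$ for small $\varepsilon>0$, and $f\in\mathcal A_\sigma$. □

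For $\sigma\in\Omega$, define the convex sets
$$G_\sigma=\{z: f(z)>0\text{ for all }f\in\mathcal A_\sigma\},\qquad K_\sigma=\operatorname{conv}\bigcup_{\sigma_i=1}K_i.$$

**Theorem 3.2.** *Every family $\mathcal K$ has the following properties.*

1. *$E(\mathcal K)=\bigcap_{\sigma\in\Omega^+}(G_\sigma\cup G_{-\sigma})$. Its components are the nonempty sets of the form $\bigcap_{\sigma\in\Omega^+}G_{\varepsilon(\sigma)\sigma}$, where $\varepsilon:\Omega^+\to\{-1,1\}$.*

2. *For any choice of $f_\sigma\in\mathcal A_\sigma$, $\sigma\in\Omega^+$, distinct components lie in distinct cells of the hyperplanes $\{f_\sigma=0\}$. Hence there are at most $\Phi_n(|\Omega^+|)\le B(m,n)$ components.*

3. *For proper separation, $G_\sigma=F(\operatorname{rint}K_{-\sigma},\operatorname{rint}K_\sigma)$.*

*Proof.* (1) and (2). The set $\{f(z):f\in\mathcal A_\sigma\}$ is an interval, so it omits $0$ exactly when $z\in G_\sigma\cup G_{-\sigma}$. With Lemma 3.1, this gives the formula for $E(\mathcal K)$. An intersection over the empty index set means $\mathbb R^n$.

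The set $E(\mathcal K)$ misses each hyperplane $\{f_\sigma=0\}$. Its intersection with the open set
$$\{z:\varepsilon(\sigma)f_\sigma(z)>0\text{ for all }\sigma\in\Omega^+\}$$
is the convex set $\bigcap G_{\varepsilon(\sigma)\sigma}$. These intersections are disjoint, relatively open in $E(\mathcal K)$, and cover it. So the nonempty ones are its components. The count follows from (P1) and inequality (1).

(3) The members of $\mathcal A_\sigma$ define exactly the hyperplanes properly separating $K_\sigma$ and $K_{-\sigma}$. Since $\mathcal A_\sigma\neq\varnothing$, these sets have disjoint relative interiors [6, Theorem 11.3]. Proposition 1.1 gives
$$G_\sigma\cup G_{-\sigma}=F(\operatorname{rint}K_{-\sigma},\operatorname{rint}K_\sigma)\cup F(\operatorname{rint}K_\sigma,\operatorname{rint}K_{-\sigma}).$$
Each $f\in\mathcal A_\sigma$ is nonnegative on the first set on the right and nonpositive on the second. Therefore the first set is $G_\sigma$. □

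This proves assertion (1) of Theorem 1.2.

## 4. Families attaining the bound

Let $\mathcal H$ be a finite nonempty set of hyperplanes. A collection of its cells is a *screen* for $\mathcal H$ if every hyperplane outside $\mathcal H$ meets one of them.

**Lemma 4.1.** *Suppose that $\mathcal H$ has a screen of at most $m$ cells. Then there is a family $\mathcal K$ of $m$ pairwise disjoint $n$-dimensional polytopes such that, for every type of separation, $E(\mathcal K)$ has at least as many components as $\mathcal H$ has cells.*

*Proof.* Let $D_1,\dots,D_r$ be the screen, and choose a point $z_C$ in every cell $C$ of $\mathcal H$. The hyperplanes containing some $z_C$ form a compact set disjoint from $\mathcal H$. Each of them meets an open set $D_i$, and so crosses a closed segment in $D_i$. By compactness, finitely many segments serve for all these hyperplanes.

Choose an $n$-dimensional polytope $K_i\subset D_i$ containing the selected segments that lie in $D_i$. If $r<m$, add $m-r$ pairwise disjoint $n$-dimensional polytopes in $D_1\setminus K_1$. Every hyperplane through $z_C$ crosses some $K_i$, so $z_C\in E(\mathcal K)$.

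Each $H\in\mathcal H$ has cells of the screen on both sides, since otherwise infinitely many translates of $H$ would miss the screen. Hence $H$ strongly separates $\mathcal K$. The points $z_C$ therefore lie in distinct components of $E(\mathcal K)$. □

**Theorem 4.2.** *If $2\le m\le n+1$, then there is a set of $2^{m-1}-1$ hyperplanes in general position in $\mathbb R^n$ which has a screen of $m$ cells. Consequently, $N(m,n)=B(m,n)$.*

*Proof.* Identify $\mathbb R^n$ with
$$L=\{x\in\mathbb R^{n+1}:x_1+\dots+x_m=1\}.$$
Affine functions on $L$ correspond to linear functions on $\mathbb R^{n+1}$. For all $\sigma\in\{-1,1\}^m$, including the constant vectors, and all $i\in[m]$, put
$$\ell_\sigma(x)=\sum_{j=1}^m\sigma_jx_j,\qquad u_i^\sigma=me_i-\sigma_i\sum_{j=1}^m\sigma_je_j.$$
Direct computation gives
$$\sum_{i=1}^m\sigma_iu_i^\sigma=o,\qquad \tau_i\ell_\tau(u_i^\sigma)=m-\sigma_i\tau_i\,(\sigma\cdot\tau).\tag{2}$$
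The last number is $0$ if $\tau=\pm\sigma$, and is at least $2$ otherwise. Also, $\tau_i\ell_\tau(e_i)=1$.

Choose linear functions $g_\sigma$ close to $\ell_\sigma$, with $g_{-\sigma}=-g_\sigma$, and with $g_\sigma=\ell_\sigma$ for constant $\sigma$. For a generic choice, the nonconstant vectors $\sigma$ give a set $\mathcal H$ of $2^{m-1}-1$ hyperplanes $L\cap\ker g_\sigma$ in general position in $L$.

Let $w_i^\sigma$ be the orthogonal projection of $u_i^\sigma$ onto $\ker g_\sigma$. It tends to $u_i^\sigma$ as $g_\sigma\to\ell_\sigma$. By (2) and the linearity of the projection, a sufficiently small perturbation satisfies
$$\sum_{i=1}^m\sigma_iw_i^\sigma=o,\qquad \tau_ig_\tau(w_i^\sigma)>0\quad(\tau\ne\pm\sigma),\qquad \tau_ig_\tau(e_i)>0\quad(\text{all }\tau).\tag{3}$$
Define
$$C_i=\{x\in\mathbb R^{n+1}:\tau_ig_\tau(x)>0\text{ for all }\tau\},\qquad D_i=C_i\cap L.$$
Then $D_i$ is the cell of $\mathcal H$ containing $e_i$, and these $m$ cells are distinct. The inequality for constant $\tau$ reads $x_1+\dots+x_m>0$. Hence $C_i$ consists of the positive multiples of points of $D_i$.

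Suppose that a hyperplane $L\cap\ker f$ misses all the $D_i$. Then there is a vector $\sigma$, possibly constant, such that $\sigma_if\ge0$ on $\operatorname{cl}C_i$ for all $i$. If $x\in\ker g_\sigma$ is near $w_i^\sigma$, then (3) gives $x+\varepsilon e_i\in C_i$ for every $\varepsilon>0$. Thus $\operatorname{cl}C_i$ contains a neighborhood of $w_i^\sigma$ in $\ker g_\sigma$.

The numbers $\sigma_if(w_i^\sigma)$ are therefore nonnegative. By (3) their sum is zero, so $f(w_1^\sigma)=0$. The restriction of the linear function $\sigma_1f$ to $\ker g_\sigma$ now has a local minimum at $w_1^\sigma$, so it vanishes identically. Hence $f$ is a multiple of $g_\sigma$. Since $f$ is nonconstant on $L$, the vector $\sigma$ is nonconstant, and our hyperplane belongs to $\mathcal H$.

So $D_1,\dots,D_m$ is a screen. Since $m-1\le n$, we have $T=2^{m-1}-1$, and $\mathcal H$ has $B(m,n)$ cells by (P1). Lemma 4.1 completes the proof. □

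**Remark 4.3.** For $n=1$, the $m$ open intervals determined by $m-1$ distinct points form a screen. Hence $N(m,1)=m=B(m,1)$.

## 5. Families with more than $n+1$ members

The next theorem completes assertion (2) of Theorem 1.2. Its first step counts edges in a graph of sign vectors, a device familiar from the one-inclusion graphs of [4]. Its last step adapts Radon's proof of Helly's theorem [5].

**Theorem 5.1.** *If $n\ge2$ and $m\ge n+2$, then $N(m,n)<B(m,n)$.*

*Proof.* Suppose that $E(\mathcal K)$ has $B(m,n)$ components, and use the notation of Section 3. Since $\Phi_n$ is strictly increasing, Theorem 3.2 gives $|\Omega^+|=T$. Thus
$$|\Omega(p)|=2\Phi_n(m-1),$$
and every nonconstant vector of $\Omega(p)$ belongs to $\Omega$. The points $p_i$ affinely span $\mathbb R^n$, since otherwise (P3) would give $|\Omega(p)|\le2\Phi_{n-1}(m-1)<2\Phi_n(m-1)$.

Call $(f_\tau)_{\tau\in\Omega(p)}$ a *selection* if $f_{(1,\dots,1)}=1$, $f_{-\tau}=-f_\tau$, and $f_\tau\in\mathcal A_\tau$ for nonconstant $\tau$. Theorem 3.2(2) and the equality case of (P1) imply:

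> $(*)$ In every selection, any $n+1$ or fewer functions whose indices are distinct up to sign are linearly independent.

*Step 1.* Call two vectors of $\Omega(p)$ *neighbors* if they differ in exactly one coordinate. Let $d(\sigma)$ be the number of neighbors of $\sigma$. By (P3), deleting the $i$th coordinate leaves at most $2\Phi_n(m-2)$ different vectors. So at least
$$2\Phi_n(m-1)-2\Phi_n(m-2)=2\Phi_{n-1}(m-2)$$
pairs of neighbors differ in that coordinate. Therefore $\sum_\sigma d(\sigma)\ge4m\Phi_{n-1}(m-2)$. We also have
$$\Phi_n(m-1)=2\Phi_{n-1}(m-2)+\binom{m-2}{n},\qquad \binom{m-2}{n}=\frac{m-n-1}{n}\binom{m-2}{n-1}.$$
It follows that
$$\sum_{\sigma\in\Omega(p)}\bigl(d(\sigma)-n-1\bigr)\ge4(m-n-1)\left(\Phi_{n-1}(m-2)-\frac{n+1}{2n}\binom{m-2}{n-1}\right)\ge4(m-n-1),$$
where the last inequality uses $n\ge2$. The two constant vectors together contribute at most $2(m-n-1)$. Hence some nonconstant $\sigma$ has at least $n+2$ neighbors.

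After renumbering the sets, we may assume that $\sigma^i\in\Omega(p)$ for $i\in[n+2]$, where $\sigma^i$ is $\sigma$ with its $i$th sign reversed. Since $m\ge4$, the vectors $\sigma,\sigma^1,\dots,\sigma^{n+2}$ are distinct up to sign. Fix a selection and put $h_i=f_{\sigma^i}$. Then
$$\sigma_kh_i\ge0\ \text{ on }K_k\qquad(k\in[m],\ k\ne i).\tag{4}$$
The inequality is strict for strict separation, and holds with a positive lower bound for strong separation.

*Step 2.* The affine functions form a space of dimension $n+1$, so there is a nontrivial relation
$$\alpha_1h_1+\dots+\alpha_{n+2}h_{n+2}=0.\tag{5}$$
By $(*)$, all $\alpha_i$ are nonzero, and any $n+1$ of the $h_i$ form a basis. We claim that both signs occur among the $\alpha_i$.

Otherwise, we may take them all positive. Write $f_\sigma=\sum\beta_ih_i$. Subtracting a suitable multiple of (5), we may assume that all $\beta_i\le0$ and that $\beta_k=0$ for some $k$. By $(*)$, $\beta_i<0$ for $i\ne k$. Now
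$$0\le\sigma_kf_\sigma(p_k)=\sum_{i\ne k}\beta_i\,\sigma_kh_i(p_k),$$
and every summand is nonpositive by (4). Hence $h_i(p_k)=0$ for all $i\ne k$. This is impossible, since the constant $1$ is a linear combination of these functions.

*Step 3.* The sets $I=\{i:\alpha_i>0\}$ and $J=\{j:\alpha_j<0\}$ are thus nonempty. Changing the sign of (5) if necessary, assume that $|I|\le(n+2)/2\le n$. Put
$$g=\sum_{i\in I}\alpha_ih_i=\sum_{j\in J}|\alpha_j|h_j.$$
Every $k\in[m]$ is absent from $I$ or from $J$. The corresponding expression for $g$, together with (4), shows that $\sigma_kg$ satisfies on $K_k$ the inequality required by the type of separation. Moreover, $g\ne0$ by $(*)$, so $g$ does not vanish at all the $p_k$. Hence $g\in\mathcal A_\sigma$.

Replace $f_{\pm\sigma}$ by $\pm g$. In the new selection, $g$ and the functions $h_i$, $i\in I$, are linearly dependent, and there are at most $n+1$ of them. This contradicts $(*)$. □

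## 6. Large families

Fix integers $n\ge2$, $k\ge n^2$ and $q\ge1$. Consider $k$ clusters of collinear *marked points*
$$a_{jl}=c_j+\lambda_{jl}v_j\in\mathbb R^n,\qquad j\in[k],\ l\in[q].$$
The *parameters* are the scalars $\lambda_{jl}$ and the coordinates of the vectors $c_j,v_j$. We take them algebraically independent over $\mathbb Q$. A *transversal* is a set $A$ of $n$ marked points from distinct clusters, and $J(A)\subset[k]$ is the set of indices of these clusters. Each transversal is affinely independent. Let $\mathcal H$ be the set of all hyperplanes $\operatorname{aff}A$.

**Lemma 6.1.** *The number of vertices of $\mathcal H$ is at least*
$$\frac{k(k-1)\cdots(k-n^2+1)\,q^{n^2}}{(n!)^{n+1}}.\tag{6}$$

*Proof.* The number (6) counts the unordered systems $\mathcal S=\{A_1,\dots,A_n\}$ of transversals with pairwise disjoint sets $J(A_s)$. We show that they give distinct vertices. For this, regard the parameters as variables. The $n^2$ points of a system can then be placed arbitrarily, by varying the $c_j$.

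Call a position of $\mathcal S$ *special* if each $A_s$ affinely spans the coordinate hyperplane $\{x_s=0\}$, and any $n$ of the $n^2$ points that do not form one of the $A_s$ are linearly independent.

Special positions exist. Restrict the points of each $A_s$ to $\{x_s=0\}$. Each of the finitely many requirements is then the nonvanishing of a polynomial, so it suffices to satisfy them one at a time. This is clear for the spanning requirements. For $n$ points not all in one $A_s$, Hall's marriage theorem assigns to them distinct basis vectors so that no point of $A_s$ receives $e_s$.

In a special position, the hyperplanes $\operatorname{aff}A_s$ meet exactly at $o$. By Cramer's rule, their intersection point $x(\mathcal S)$ is a rational function of the parameters over $\mathbb Q$, defined at this position. Let $\mathcal S'\ne\mathcal S$.

If both systems use the same $n^2$ points, choose $A'\in\mathcal S'\setminus\mathcal S$. In a special position of $\mathcal S$, we have $x(\mathcal S)=o\notin\operatorname{aff}A'$. Since $x(\mathcal S')$ identically satisfies the equation of $\operatorname{aff}A'$, the two rational functions differ.

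Otherwise, some $a_{jl}\in A_s$ is not used by $\mathcal S'$, so $x(\mathcal S')$ does not depend on $\lambda_{jl}$. Start from a special position of $\mathcal S$ with $v_j=e_s$, and change $\lambda_{jl}$ slightly. The other $n-1$ points of $A_s$ linearly span $\{x_s=0\}$, while $a_{jl}$ leaves this hyperplane. So $\operatorname{aff}A_s$ ceases to contain $o$. Thus $x(\mathcal S)$ depends on $\lambda_{jl}$, and again the functions differ.

Distinct rational functions over $\mathbb Q$ take distinct values at algebraically independent parameters, which proves the lemma. □

**Lemma 6.2.** *The algebraically independent parameters can be chosen so that $\mathcal H$ has a screen of at most $\Phi_n\bigl(\binom kn\bigr)+k(q+1)$ cells.*

*Proof.* First choose the vectors $c_j,v_j$. Let $\mathcal H_0$ consist of the hyperplanes $H_J=\operatorname{aff}\{c_j:j\in J\}$ with $|J|=n$. By algebraic independence, $H_J$ is parallel to no $v_j$ and contains no $c_j$ with $j\notin J$. Choose $\eta>0$ so that the segment
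$$S_j=[c_j-\eta v_j,\ c_j+\eta v_j]$$
misses $H_J$ whenever $j\notin J$. The hyperplanes crossing at least $n$ of these segments form an open set $\mathcal U\supset\mathcal H_0$.

Choose unit vectors $u_0,\dots,u_n$, none parallel to a member of $\mathcal H_0$, whose convex hull contains $o$ in its interior. For large $\rho$, the halflines $R_i=\{\mu u_i:\mu\ge\rho\}$ miss all $H_J$. A hyperplane $\{x:x\cdot e=\gamma\}$ with $\|e\|=1$ and $\gamma>\rho$ crosses $R_i$ whenever $u_i\cdot e>0$, and such an $i$ exists.

The hyperplanes outside $\mathcal U$ at distance at most $\rho$ from $o$ form a compact set. Each of them meets a cell of $\mathcal H_0$, and hence crosses a closed segment in that cell. By compactness, there is a finite collection $\mathcal Z$, consisting of such segments and the halflines $R_i$, such that every hyperplane outside $\mathcal U$ crosses a member of $\mathcal Z$.

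Now choose the $\lambda_{jl}\in(-\eta,\eta)$ close to $0$, preserving algebraic independence. Then $\operatorname{aff}A$ is close to $H_{J(A)}$, and we orient the two hyperplanes consistently. If the $\lambda_{jl}$ are small enough, each member of $\mathcal Z$, and each $S_j$ with $j\notin J(A)$, lies strictly on the same side of $\operatorname{aff}A$ as of $H_{J(A)}$. For the halflines, this uses the fact that they are not parallel to $H_{J(A)}$.

Consequently, members of $\mathcal Z$ lying in a common cell of $\mathcal H_0$ lie in a common cell of $\mathcal H$. By (P1), the members of $\mathcal Z$ occupy at most $\Phi_n\bigl(\binom kn\bigr)$ cells of $\mathcal H$. For $j\in J(A)$, the hyperplane $\operatorname{aff}A$ is not parallel to $v_j$, so it meets $S_j$ only at a marked point. Therefore each of the $q+1$ pieces of $S_j\setminus\{a_{j1},\dots,a_{jq}\}$ also lies in a cell of $\mathcal H$.

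Take all cells containing such a piece or a member of $\mathcal Z$. A hyperplane missing these cells belongs to $\mathcal U$. It then meets $n$ of the segments $S_j$, necessarily at their marked points. So it contains a transversal and belongs to $\mathcal H$. □

**Theorem 6.3.** *For fixed $n\ge2$ and $m\to\infty$,*
$$N(m,n)\ge\bigl(1-O(m^{-1/(n^2+1)})\bigr)\frac{m^{n^2}}{(n!)^{n+1}},\qquad B(m,n)=\bigl(1+O(m^{-1})\bigr)\frac{m^{n^2}}{(n!)^{n+1}}.$$

*Proof.* For large $m$, put
$$k=\lfloor m^{1/(n^2+1)}\rfloor,\qquad b=\Phi_n\left(\binom kn\right),\qquad q=\left\lfloor\frac{m-b}{k}\right\rfloor-1.$$
Then $b+k(q+1)\le m$. Since $b=O(k^{n^2})=O(m/k)$ and $k\le m/k$, we have
$$kq\ge m-b-2k=m\bigl(1-O(1/k)\bigr).$$
By Lemmas 6.1, 6.2 and 4.1, together with (P2), $N(m,n)$ is at least the number (6). This number equals $(1-O(1/k))(kq)^{n^2}/(n!)^{n+1}$, which gives the first estimate.

The second follows from $T=(1+O(1/m))\,m^n/n!$ and $\Phi_n(T)=(1+O(1/T))\,T^n/n!$. □

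Combined with $N(m,n)\le B(m,n)$, this proves assertion (3) of Theorem 1.2.
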